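# Complexity of structure approximation and decoding: local distances and blind algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how close an algorithm can come to a solution of a satisfiability or decoding problem under an arbitrary *local* distance, one that changes little when few positions of the solution change. Hamming distance, edit distance and BLEU are examples. We first show that, for every polynomial-time computable local distance, no polynomial-time algorithm for 3SAT beats the expected normalized distance of the best input-independent guess by a constant, unless NP ⊆ P/poly.

Our main theorem gives the whole trade-off between time, distance and failure probability, for CNF formulas of unbounded width and for circuits. Unless satisfiability for the class has a randomized $2^{(1-\epsilon)n}\mathrm{poly}(\text{size})$-time algorithm, it is optimal to guess an answer and test a list of candidates chosen without looking at the input. This holds for every local distance computable in time $2^{O(n)}$, up to arbitrarily small constant changes in the distance, the odds of failure and the time exponent. The assumption is also necessary for this conclusion. Under it, no deterministic polynomial-time algorithm always gets even 1% of the bits of a solution right. The lower bounds for formulas carry over to IBM Model 3 decoding with two candidate words per position.

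**Keywords** Structure approximation · Decoding · IBM Model 3 · Satisfiability · Hamming distance · Edit distance · Lower bounds

## 1 Introduction

A decoder for machine translation is asked for the most probable translation of a sentence. For the IBM models of Brown et al. (1993) this task is NP-hard (Knight 1999; Udupa and Maji 2006), so one may ask instead for a sentence that resembles the best one. Hamilton et al. (2007) call such a requirement *structure approximation*.

Fleming et al. (2015) proved that it is NP-hard to get substantially more than half of the words of an optimal decoding right, whether mistakes are counted by Hamming distance or by edit distance. They conjectured that inapproximability extends to every metric with a suitable locality property. They also asked whether some useful metric might allow a fast algorithm after all.

An answer for all metrics needs a benchmark, since under many metrics one can do fairly well without reading the input. Consider the task of getting 1% of the bits of an $n$-bit satisfying assignment right. A random string fails with probability about $2^{-0.92n}$. To avoid failure altogether, we can test the roughly $2^{0.08n}$ assignments with fewer than $n/100$ ones, and answer $1^n$ if none of them is a solution. Neither method uses the structure of the formula. We call methods of this kind *blind*.

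The question is then whether reading the formula ever helps. Even for Hamming distance, the published lower bounds we know of stop at radius $n/2+O(\sqrt{n\log n})$ and at inverse polynomial failure probability (Sheldon and Young 2013; Zabokritskiy 2026). They say nothing about the task above. We show that an exponential gain over blind algorithms, under any local distance, gives an exponential gain over exhaustive search for satisfiability itself.

### 1.1 Our results

For a local distance $d$ with values in $[0,1]$, let $v_n$ be the least expected distance that a random answer can guarantee without seeing the input. Let $\rho_n$ be the least distance that a fixed answer can guarantee.

If $d$ is computable in polynomial time, then no randomized polynomial-time algorithm for 3SAT achieves expected distance $v_n-\eta$ for a constant $\eta>0$, unless NP ⊆ P/poly (Theorem 2). With locality as in Definition 1, this proves the conjecture of Fleming et al. and identifies the threshold.

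The remaining results concern CNF formulas of unbounded width, or circuits. Following Pătraşcu and Williams (2010), we say that such a class has an *improved algorithm* if, for some $\epsilon>0$, a bounded-error randomized algorithm decides satisfiability of its Boolean instances $F$ in time $2^{(1-\epsilon)n}|F|^{O(1)}$. If the class has no improved algorithm, then:

- Blind algorithms give the optimal trade-off between time, distance and failure probability, up to arbitrarily small constant slack (Theorems 1 and 3, Corollary 1). This holds for every local distance computable in time $2^{O(n)}$, and the trade-off is the value of an explicit linear program.
- For each such distance, a deterministic algorithm needs exponential time to achieve $\rho_n-\eta$ (Corollary 2). For Hamming distance $\rho_n=1$, so no constant fraction of the positions can be guaranteed efficiently.
- For $0<\alpha\le1/2$, an algorithm that gets $\alpha n$ bits right cannot improve on both the time exponent $H(\alpha)$ of testing and the error exponent $1-H(\alpha)$ of guessing (Corollary 3). Here $H$ is the binary entropy.

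The last statement is *equivalent* to the absence of an improved algorithm.

This assumption differs from the Strong Exponential Time Hypothesis for $k$-SAT, which we do not use. That hypothesis was refuted in 2026 by algorithms running in time $2^{o(n)}$ for each fixed width $k$; see the account in Aggarwal (2026). To our knowledge, no improved algorithm is known for unbounded width or for circuits. Our reductions are unconditional, and we state them for the two classes separately.

Finally, the lower bounds for formulas hold for exact and relaxed decoding in IBM Model 3 (Corollary 4).

## 2 Satisfiability, decoding and local distances

Fix an alphabet $\Sigma$ of size $q\ge2$. A *clause* is a disjunction of literals $x_i\ne c$ on distinct variables, where $c\in\Sigma$. Its *width* is the number of literals. A CNF is a conjunction of clauses, and a 3CNF has width at most three. A circuit over $\Sigma$ is a Boolean circuit whose inputs are such literals. For $q=2$ these are the usual Boolean notions.

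An instance $F$ has $n$ declared variables and size $|F|\ge n$. Its *solutions* are its satisfying assignments $x\in\Sigma^n$. An *answer* is any string $a$ over $\Sigma$ of length at most $c_0n$, for a fixed constant $c_0\ge1$.

Algorithms run on a random access machine, and their guarantees are required for all sufficiently large $n$. We write $d_H$ for Hamming distance and $d_E$ for edit distance. Logarithms are in base two.

**Definition 1** A *distance* assigns a rational $d(a,x)\in[0,1]$ to each answer $a$ and each $x\in\Sigma^n$, is computable in time $2^{O(n)}$, and satisfies $d(x,x)=0$. It is *local* if for every $\eta>0$ there is a $\delta>0$ such that, for all large $n$ and all $a,x,x'$,

$$d_H(x,x')\le\delta n\quad\Longrightarrow\quad |d(a,x)-d(a,x')|\le\eta .$$

Symmetry and the triangle inequality are not required. Fleming et al. left locality informal, and we have chosen a definition that covers both of their metrics. The reverse requirement, that a small distance forces few changed positions, fails for edit distance.

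With $\nu$ ranging over distributions on answers, put

$$v_n=\min_\nu\max_x \mathbb E_{a\sim\nu}\,d(a,x),\qquad \rho_n=\min_a\max_x d(a,x).$$

*Example 1* Normalized Hamming distance is $d_H(a,x)/n$, taken to be 1 if $|a|\ne n$. Normalized edit distance is $d_E(a,x)/\max(|a|,n)$. Both are local. Under either one, every answer has average distance at least $1-1/q$ from the $q$ constant strings, and a random constant string attains this bound against every $x$. Thus $v_n=1-1/q$.

For Hamming distance $\rho_n=1$. For edit distance, identify $\Sigma$ with $\mathbb Z_q$ and take $a_i=i \bmod q$. Each of the $q$ strings $(i+j \bmod q)_{i\le n}$ is within $2q$ edits of $a$, and one of them agrees with $x$ in at least $n/q$ places. Thus $\rho_n=1-1/q+O(1/n)$.

One minus the BLEU score (Papineni et al. 2002), rounded to $n$ bits and taken to be 1 if $|a|\neq n$, is local as well. Changing $\delta n$ words changes each of the four precisions by $O(\delta)$, and their geometric mean is uniformly continuous.

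An *$(r,p)$-approximation algorithm* takes a satisfiable instance and, with probability at least $1-p$, outputs an answer within distance $r$ of some solution. Here $r=r(n)\ge0$ and $p=p(n)\in[0,1]$ are rationals computable in time $2^{O(n)}$.

### 2.1 Decoding for IBM Model 3

In Model 3, an alignment assigns each position of a French sentence $f$ to a position of an English sentence $e$, or to a null word. The probability of $f$ and the alignment, given $e$, is a positive multiple of a product of three kinds of factors:

- a *fertility* probability for the number of French words assigned to each English word, including the null word;
- a *lexicon* probability for each aligned pair of words;
- a *distortion* probability for each aligned pair of non-null positions, given the two sentence lengths.

Relaxed decoding maximizes over sentences and alignments, while exact decoding sums over alignments first. Either may include a language model, which we assume gives every sentence positive probability. The tables are part of the input.

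Call an instance *$q$-choice* if it specifies a length $n$ and disjoint lists of $q$ English words for the $n$ positions, such that every sentence of positive probability has length $n$ and uses the listed words. We identify these sentences with strings in $\Sigma^n$ and measure distances on the strings. Word-level Hamming distance, edit distance and BLEU between such sentences induce local distances, as in Example 1.

**Lemma 1** *From a CNF $F$ over $\Sigma$ with at least one clause, one can construct in polynomial time a $q$-choice instance whose sentences of positive probability are exactly the solutions of $F$.*

*Proof* The English words are the pairs $(i,c)$ with $i\le n$ and $c\in\Sigma$. The French sentence consists of distinct words $f_1,\dots,f_n$, followed by one new word for each clause. Make each table uniform on the following support.

1. The word $(i,c)$ translates to $f_i$, and to the word of each clause satisfied by setting $x_i=c$.
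2. English words may have any fertility from 0 to $|f|$. The null word has fertility 0.
3. Position $i$ of an English sentence of length $l$ may be aligned with any French position $j>n$. It may be aligned with $j\le n$ exactly when $l=n$ and $j=i$.

The first $n$ French words can be generated exactly when $e=(1,x_1)\cdots(n,x_n)$ for some $x\in\Sigma^n$. The word of a clause can then be generated exactly when $x$ satisfies that clause. Fertilities impose no further condition. □

If $F$ has a unique solution, it is therefore the optimum for both kinds of decoding.

### 2.2 Blind algorithms

A *loss* is any rational function $\ell(a,x)\in[0,1]$ computable in time $2^{O(n)}$. The loss of interest for a distance $d$ and a radius $r$ is $\ell_r(a,x)=\mathbf 1[d(a,x)>r]$.

**Definition 2** The *blind cost* of a loss $\ell$ at level $p$ is

$$B_n(\ell,p)=\min_\nu\sum_{x\in\Sigma^n}\max\bigl\{0,\ \mathbb E_{a\sim\nu}\,\ell(a,x)-p\bigr\}.\tag{1}$$

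This is the value of a linear program of size $2^{O(n)}$. It is nondecreasing in $\ell$ and nonincreasing in $p$. For $p=0$ it equals $\min_a\sum_x\ell(a,x)$.

To compare upper and lower bounds in one model, we allow *preprocessing*: a deterministic computation of length $2^{O(n)}$ that depends only on $n$ and produces read-only tables. It is not counted in the running time. We draw from such tables by systematic sampling.

**Lemma 2** *Let $P(y)\in[0,1]$, $y\in Y$, be rationals of total length $2^{O(n)}$. After preprocessing, one can draw $Z\subseteq Y$ with $\Pr[y\in Z]=P(y)$ for every $y$, in expected time $(1+\sum_yP(y))\,n^{O(1)}$. If the $P(y)$ sum to 1, then $|Z|=1$.*

*Proof* Lay half-open intervals of lengths $P(y)$ end to end. Draw $t$ uniformly from $[0,1)$ and take the intervals that meet $t+\mathbb Z$. This gives the stated marginals.

As a function of $t$, the set $Z$ is constant on each of $O(|Y|)$ intervals. Store these sets and the first $n^2$ bits of each breakpoint. Draw $n^2$ bits of $t$ and use binary search. These bits fail to determine $Z$ with probability $2^{O(n)-n^2}$, and in that case we finish with exact arithmetic in expected time $2^{O(n)}$. □

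**Theorem 1** *For every distance $d$ and all $r,p$, there is an $(r,p)$-approximation algorithm with preprocessing whose expected time is $(1+B_n(\ell_r,p))\,|F|^{O(1)}$. It uses $F$ only to test candidates chosen independently of $F$.*

*Proof* Let $\nu$ attain (1), and put $g(x)=\mathbb E_\nu\,\ell_r(a,x)$. Draw $a\sim\nu$. Then draw a set $Z$ containing each $x$ with probability $\ell_r(a,x)(1-p/g(x))$ if $g(x)>p$, and with probability 0 otherwise. The expected size of $Z$ is $B_n(\ell_r,p)$. Output a solution in $Z$ if there is one, and $a$ otherwise.

Fix a solution $x$. The algorithm can fail only if $\ell_r(a,x)=1$ and $x\notin Z$. This has probability $\min\{g(x),p\}$. □

## 3 Structure inapproximability in polynomial time

### 3.1 Local distance approximation

The proofs of Fleming et al. repeat one variable many times and recover its value by a majority vote. For an arbitrary distance there is no such decoding rule. We instead attach a string to each of many candidates, and discard a candidate whose string is far from the algorithm's answers.

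**Theorem 2** *Let $d$ be a local distance computable in polynomial time, and let $\eta>0$. Suppose a randomized polynomial-time algorithm, given a uniquely satisfiable 3CNF over $\Sigma$, outputs an answer at expected distance at most $v_n-\eta$ from its solution. Then NP ⊆ P/poly.*

*Proof* By Valiant and Vazirani (1986), it suffices to find the solution $z$ of a uniquely satisfiable Boolean 3CNF $F$ in randomized polynomial time with polynomial advice. Let $F$ have $N$ variables and set $n=N^2$.

By the minimax theorem, some distribution on $\Sigma^n$ has expected distance at least $v_n$ from every answer. There are $2^{O(n)}$ answers. By sampling, Hoeffding's inequality and a union bound, there are therefore strings $y_{ij}\in\Sigma^n$, with $1\le i,j\le t$ and $2\le t=O(\sqrt n)$, such that

$$\frac1{t^2}\sum_{i,j}d(a,y_{ij})\ge v_n-\eta/4\qquad\text{for every answer }a.\tag{2}$$

These strings are the advice.

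Suppose we have $t^2$ distinct binary strings $z_{ij}$ of a common length at most $N$. We show how to find one that is not a prefix of $z$. Build a 3CNF $G$ on $n$ variables. Its last $O(\sqrt n)$ variables are restricted to two values and treated as Boolean. They consist of the variables of $F$, selectors $\alpha_1,\dots,\alpha_t,\beta_1,\dots,\beta_t$, and the prefix ORs of the two selector sequences. Call the other variables *displayed*. The clauses say:

1. $F$ holds.
2. The prefix ORs are correct, exactly one $\alpha_i$ is true, and exactly one $\beta_j$ is true.
3. If $\alpha_i\wedge\beta_j$, then the variables of $F$ begin with $z_{ij}$, and each displayed variable agrees with $y_{ij}$.

Condition 3 splits into implications about single variables, so clauses of width three suffice.

Suppose $z_{ij}$ is a prefix of $z$. Then $G$ has a unique solution, which differs from $y_{ij}$ in $O(\sqrt n)$ positions. By locality, the answer $a$ given on $G$ satisfies $\mathbb E\,d(a,y_{ij})\le v_n-3\eta/4$ for large $n$. By (2), some other pair has expectation at least $v_n-\eta/4$.

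Run the algorithm polynomially many times to estimate all $t^2$ expectations within $\eta/5$, with error probability $2^{-n}$. Discard the string whose estimate is largest. With that error probability, it is not a prefix of $z$. If none of the strings is a prefix of $z$, discarding any of them is safe; we cut off each run at the algorithm's time bound and replace invalid output by a fixed answer.

Now begin with the list containing the empty string. Extend every string by both bits, discard strings until fewer than $t^2$ remain, and repeat. After $N$ stages the list contains $z$ with high probability, and we find it by testing. □

The threshold is tight in this non-uniform setting. Sampling from an optimal $\nu$ in the same way gives $O(n)$ answers, a random one of which has expected distance at most $v_n+\eta$ from every string.

### 3.2 Previous work on structure approximation

Hamming approximation of NP witnesses was studied by Kumar and Sivakumar (1999), Feige et al. (2000) and Guruswami and Rudra (2008), at radii below $n/2$. Sheldon and Young (2013) reached $n/2-n^\epsilon$ for 3SAT and $n/2+O(\sqrt{n\log n})$ for a universal verifier. Their deterministic upper bound for general verifiers is $n-O(1)$, which they showed to be optimal for black-box algorithms. Fleming et al. (2015) extended the bound $n/2-n^\epsilon$ to edit distance, alignment and decoding.

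More recently, Koch proved hardness at $n/2+c\sqrt{n\log n}$ for 3SAT itself, and Ren, Mizohata and Campbell obtained further proofs and randomized versions. These results are described and sharpened by Zabokritskiy (2026). He rules out even certain vanishing gains over a uniform guess unless RP = NP, at radii where that guess fails with at least inverse polynomial probability. The prefix deletion in Theorem 2 appears in that line of work, where it is credited to Ren. The sparse strategies in (2) are those of Lipton and Young (1994).

Eliminating candidates far from an answer goes back to Sheldon and Young. Their argument needs each answer to eliminate an inverse polynomial fraction of the candidates, and it records every elimination in the next query. In Sect. 4 the fraction can be exponentially small, and the queries carry no such record.

Two other results are related in spirit. Impagliazzo et al. (2017) derive satisfiability algorithms from certain counterexamples to the Black-Box Hypothesis, which concerns deciding properties of the function computed by a circuit. Ilango et al. (2023) use indistinguishability obfuscation and NP ≠ coNP to show that range avoidance, another task solved by random guessing, is hard for deterministic algorithms.

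## 4 Optimality of blind algorithms

The main theorem applies to every loss, provided that we give the blind algorithm a little slack. For $\delta>0$ define

$$\ell^\delta(a,x)=\min_{x':\,d_H(x,x')\le\delta n}\ell(a,x'),\qquad p^{(\delta)}=\frac{(1+\delta)p}{1+\delta p}.$$

Thus $\ell^\delta$ forgives $\delta n$ positions of the solution, and $p^{(\delta)}$ multiplies the odds $p/(1-p)$ by $1+\delta$. In particular, $0^{(\delta)}=0$.

**Theorem 3** *Let $\mathcal C$ be the class of all CNFs or the class of all circuits. Let $\ell$ be a loss, $\delta>0$ and $T(n)\ge1$, with*

$$B_n(\ell^\delta,p^{(\delta)})\ge2^{\delta n}\,T(n)\quad\text{for all large }n.\tag{3}$$

*Suppose an algorithm $A$ with preprocessing, on every instance $F\in\mathcal C$ over $\Sigma$ with a unique solution $x$, runs in expected time $T(n)|F|^{O(1)}$ and outputs an answer $a$ with $\mathbb E\,\ell(a,x)\le p$. Then $\mathcal C$ has an improved algorithm.*

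The relaxation of $\ell$ cannot be dropped. Consider the task of printing a clause of width at most $n/2$ that the unique solution of a Boolean CNF satisfies. Its blind cost at $p=0$ is at least $2^{n/2}$. Yet it takes only time $|F|^{O(1)}$: either $F$ contains such a clause, or $F$ has $\Omega(2^{n/2})$ clauses and exhaustive search is affordable.

The plan of the proof is as follows. We split an assignment into a long *head* and a short *tail*. Because of the slack in $\ell^\delta$, an answer gives evidence against a head together with all its tails. We can therefore keep one score per head, which is exponentially cheaper than visiting every assignment. We call $A$ exponentially many times on re-encoded copies of the instance, and eliminate heads whose scores grow large. The difficulty is to keep $A$ from directing its evidence at heads that are already eliminated, while adding no variables to the instance.

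### 4.1 Narrow clauses and unique solutions

A *block substitution* replaces disjoint blocks of variables by functions of disjoint blocks of at most $b$ new variables, where $b$ is constant. It may also forbid some values of each new block. For a circuit this adds $O(n)$ gates. A clause of width $k$ becomes a condition on at most $bk$ variables, and hence a set of $2^{O(k)}$ clauses of width at most $bk$.

To control this growth we use the width reduction of Schuler (2005). We also use a variant of the isolation of Valiant and Vazirani (1986); compare Calabro et al. (2008).

**Lemma 3** *Fix $0<\zeta<1$. Let $F$ be a Boolean instance on $N$ variables, and put $k=\lceil\zeta N\rceil$.*

*(a) If $F$ is a CNF, one can compute in time $|F|^{O(1/\zeta)}$ a list of CNFs on the same variables, of width at most $k$ and size $|F|^{O(1)}$, whose solution sets have the solution set of $F$ as their union.*

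*(b) In time $N^{O(1)}2^{O(k)}$ one can draw clauses of width at most $k$ whose conjunction with a satisfiable $F$ has a unique solution with probability $N^{-O(1/\zeta)}$.*

*Proof* (a) Process the clauses in order while maintaining a partial assignment, recorded by unit clauses. Simplify the current clause under this assignment. Drop it if it is satisfied, and keep it if at most $k$ literals remain. Otherwise branch. In one branch, keep only its first $k$ literals. In the other, extend the assignment to falsify these literals, and examine the clause again.

Branching preserves the union of the solution sets. A path has at most $|F|+1/\zeta$ branchings, of which at most $1/\zeta$ take the second branch. So there are $|F|^{O(1/\zeta)}$ leaves.

(b) Cut the variables into at most $\lceil1/\zeta\rceil$ segments of length at most $k$. For each segment in turn, choose $i\in\{1,\dots,k+1\}$ uniformly. Allow each assignment to the segment independently with probability $2^{-i}$, and forbid the others by clauses.

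Suppose the current solutions have $j\ge1$ distinct restrictions to the segment. With probability $1/(k+1)$ we have $1/4<j2^{-i}\le1/2$. Exactly one of these restrictions is then allowed with probability $j2^{-i}(1-2^{-i})^{j-1}\ge1/8$. If this happens for every segment, exactly one solution remains. □

### 4.2 Covering by block permutations

View $\Sigma^{bM}$ as $M$ blocks of length $b$. A *random block permutation* $\pi=(\pi_1,\dots,\pi_M)$ applies an independent uniform permutation of $\Sigma^b$ to each block.

The next lemma says that such a map spreads even an exponentially sparse set so that it comes near *every* string. It plays the role of the surjectivity theorem for random linear maps of Alon et al. (1999), but block permutations keep clauses narrow. The induction is in the style of Talagrand (1995).

**Lemma 4** *For every $0<\gamma<1$ there is a $b$ such that the following holds for all $M$. If $S\subseteq\Sigma^{bM}$ has density at least $2^{-M}$, then with probability at least $1-2^{-M}$ every string in $\Sigma^{bM}$ is within Hamming distance $\gamma bM$ of $\pi(S)$.*

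*Proof* Fix an integer $K$ with $K^{\gamma/2}\ge12$. Put $Q=q^b$ and $j=\lfloor\gamma b/2\rfloor$. Partition $\Sigma^b$ into *cells* of size $q^j$ according to the first $b-j$ symbols. Choose $b$ so large that

$$Q(1-1/K)^{q^j}\le1/K.\tag{4}$$

Let $\Delta(y,y')$ count the blocks in which $y$ and $y'$ lie in different cells. Then $d_H(y,y')\le jM+b\Delta(y,y')$. Define

$$R(S,\pi)=\max_y\min_{x\in S}\Delta(y,\pi(x)).$$

Write $\mu(S)$ for the density of $S$. We claim that every nonempty $S$ satisfies

$$\mathbb E_\pi\,K^{R(S,\pi)}\le3^M/\mu(S).\tag{5}$$

The lemma follows, since Markov's inequality then gives $\Pr[R>\gamma M/2]\le6^M/12^M$.

We prove (5) by induction on $M$. The case $M=0$ is immediate. For $u\in\Sigma^b$ let $S_u=\{x':ux'\in S\}$. Fix $\pi'=(\pi_2,\dots,\pi_M)$, and set $\theta_u=K^{-R(S_u,\pi')}$, with $\theta_u=0$ if $S_u$ is empty. Let $\bar\theta>0$ be the mean of these numbers and $\theta_{\max}$ their maximum. Let $U$ index the $\lceil Q/K\rceil$ largest of them, and put $\theta_U=\min_{u\in U}\theta_u$. Fewer than $Q/K$ of the numbers exceed $\theta_U$, so

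$$\bar\theta\le\theta_{\max}/K+\theta_U.\tag{6}$$

Write $R=R(S,\pi)$. We can always give up the first block and use the best $S_u$. Hence

$$K^{-R}\ge\theta_{\max}/K\ge\bar\theta/K.$$

Suppose that $\pi_1(U)$ meets every cell. Then for any $y$ we can match the cell of its first block using some $u\in U$, so also $K^{-R}\ge\theta_U$. By (6), $K^{-R}\ge\bar\theta/2$ in this case.

The preimage of a cell under $\pi_1$ is a uniform set of size $q^j$. It misses $U$ with probability at most $(1-1/K)^{q^j}$. By (4), some cell is missed with probability at most $1/K$. Therefore

$$\mathbb E_{\pi_1}K^R\le\frac2{\bar\theta}+\frac1K\cdot\frac K{\bar\theta}=\frac3{\bar\theta}.$$

Since $\mu(S)$ is the mean of the $\mu(S_u)$, the Cauchy–Schwarz inequality gives

$$\frac1{\bar\theta}\le\frac1{\mu(S)^2}\cdot\frac1Q\sum_{u:\,S_u\ne\emptyset}\frac{\mu(S_u)^2}{\theta_u}.$$

By induction, $\mathbb E_{\pi'}[1/\theta_u]\le3^{M-1}/\mu(S_u)$. Thus $\mathbb E_{\pi'}[1/\bar\theta]\le3^{M-1}/\mu(S)$, which proves (5). □

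### 4.3 From blind cost to evidence

For the rest of this section, assume the hypotheses of Theorem 3. Decreasing $\delta$ preserves (3), so take $\delta<1$ rational. Choose the following rational constants in order.

1. Put $\lambda=\delta/3$, so that $(1+\lambda)^2\le1+\delta$.
2. Choose $0<\sigma\le\delta/4$ with $q^{2\sigma}\le2^\delta$.
3. Choose $0<\gamma\le\delta/4$ such that, for all $m$, a Hamming ball of radius $\gamma m$ in $\Sigma^m$ has at most $q^{\sigma m/3}$ points.
4. Take $b$ from Lemma 4.

For large $n$, write $n=m+s$ with $m=bM$ and $\sigma n\le s\le2\sigma n$. The head of a string is its first $m$ symbols, and the tail is the rest. Let $V$ be the size of a ball of radius $\gamma m$ in $\Sigma^m$. Then

$$\gamma m+s\le\delta n,\qquad q^s\le2^{\delta n},\qquad V^2q^m\le q^{(1-\sigma/3)n},\qquad M\ge\frac n{2b}.\tag{7}$$

The dual of (1) tells us how to turn an answer into evidence. In the next lemma, $P_a^+(y)$ is evidence against the head $y$, and $P_a^-(y)$ is evidence in its favour.

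**Lemma 5** *In time $2^{O(n)}$ one can compute a number $L\ge T(n)$ and numbers $P_a^+(y),P_a^-(y)\in[0,1]$, for all answers $a$ and all $y\in\Sigma^m$, with the following properties.*

*(a) For every $a$, $\ \sum_yP_a^+(y)=L$ and $\sum_yP_a^-(y)\le L/(1+\lambda)$.*

*(b) If a random answer satisfies $\mathbb E\,\ell(a,x)\le p$, and $y$ is within Hamming distance $\gamma m$ of the head of $x$, then $(1+\lambda)\,\mathbb E\,P_a^+(y)\le\mathbb E\,P_a^-(y)$.*

*Proof* Let $p_1=p^{(\lambda)}$ and $p_2=p_1^{(\lambda)}$. Then $p\le p_1\le p_2\le p^{(\delta)}$, and

$$p_1(1-p)=(1+\lambda)p(1-p_1),\qquad p_2(1-p_1)=(1+\lambda)p_1(1-p_2).\tag{8}$$

Put $B=B_n(\ell^\delta,p_2)$. By (3), $B\ge2^{\delta n}T(n)$. Since $\max\{0,t\}=\max_{0\le w\le1}wt$, the minimax theorem gives

$$B=\max_{w:\Sigma^n\to[0,1]}\ \min_a\ \sum_xw(x)\bigl(\ell^\delta(a,x)-p_2\bigr).$$

Compute an optimal $w$ by linear programming. Put

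$$W=\sum_xw(x),\qquad\beta=B+p_2W,\qquad\beta_a=\sum_xw(x)\ell^\delta(a,x).$$

Then $0<\beta\le\beta_a\le W$ for every $a$. With $z$ uniform in $\Sigma^s$, define

$$P_a^+(y)=(1-p_1)\frac\beta{\beta_a}\,\mathbb E_z\bigl[w(yz)\,\ell^\delta(a,yz)\bigr],$$

$$P_a^-(y)=p_1\,\mathbb E_z\bigl[w(yz)\,(1-\ell^\delta(a,yz))\bigr].$$

The sum of the $P_a^+(y)$ is $L=q^{-s}(1-p_1)\beta$. We have $(1-p_1)\beta\ge\beta-p_2W=B$, so $L\ge T(n)$ by (7). By (8),

$$q^s\sum_yP_a^-(y)=p_1(W-\beta_a)\le p_1(1-p_2)W=\frac{(1-p_1)p_2W}{1+\lambda}\le\frac{(1-p_1)\beta}{1+\lambda}.$$

This proves (a).

For (b), every string $yz$ is within distance $\gamma m+s\le\delta n$ of $x$. Hence $\ell^\delta(a,yz)\le\ell(a,x)$. Writing $\bar w=\mathbb E_z\,w(yz)$, we obtain

$$\mathbb E\,P_a^+(y)\le(1-p_1)p\,\bar w,\qquad\mathbb E\,P_a^-(y)\ge p_1(1-p)\,\bar w.$$

Now apply (8). □

### 4.4 Eliminating heads

**Lemma 6** *There are a constant $\epsilon_0>0$ and a randomized procedure with preprocessing that, on any $G\in\mathcal C$ with $n$ variables over $\Sigma$, halts in time $q^{(1-\epsilon_0)n}|G|^{O(1)}2^{O(k)}$. Here $k$ is the width of $G$ for CNFs, and $k=0$ for circuits. If $G$ has a unique solution, the procedure finds it with probability at least $1/2$.*

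*Proof* The preprocessing consists of that of $A$, the numbers in Lemma 5, and their sampling tables from Lemma 2. Fix an integer $h$ with $(1+\lambda)^h\ge4$.

Start with $S=\Sigma^m$ and give every head the score 0. While $|S|\ge2^{-M}q^m$, perform the following round.

1. Draw a random block permutation $\pi$ of $\Sigma^m$. By block substitution, form the instance $G_\pi$ whose solutions are the strings $\pi(u)z$ for which $uz$ solves $G$. Run $A$ on $G_\pi$ with fresh randomness to obtain $a$.
2. Draw sets $Z^+,Z^-\subseteq\Sigma^m$ with marginals $P_a^+$ and $P_a^-$, independently given $a$.
3. Define the *representative* of $y\in\Sigma^m$ as the lexicographically first $u\in S$ with $d_H(\pi(u),y)\le\gamma m$, if there is one. For each $y\in Z^+$, add 1 to the score of its representative. For each $y\in Z^-$, subtract 1. Ignore any $y$ without a representative.
4. Remove from $S$ the heads whose scores are now at least $hV$.

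When the loop ends, test every string in $S\times\Sigma^s$.

Scores and membership in $S$ are kept in arrays, and $|S|$ in a counter. Representatives are computed only for the sampled $y$, by applying $\pi^{-1}$ to the $V$ strings near $y$. Step 4 inspects only the heads touched in step 3. Note that a head represents at most $V$ strings in a round.

Suppose that $G$ has the unique solution $u^*z^*$.

*The true head survives.* Condition on the previous rounds and on $\pi$. This fixes the set $Y$ of strings represented by $u^*$. For $y\in Y$, put $\xi_y=\mathbf 1[y\in Z^+]-\mathbf 1[y\in Z^-]$. Then

$$\mathbb E\bigl[(1+\lambda)^{\xi_y}\mid a\bigr]=\bigl(1+\lambda P_a^+(y)\bigr)\Bigl(1-\frac{\lambda P_a^-(y)}{1+\lambda}\Bigr)\le1+\lambda\Bigl(P_a^+(y)-\frac{P_a^-(y)}{1+\lambda}\Bigr).$$

The unique solution of $G_\pi$ is $\pi(u^*)z^*$, and its head is within $\gamma m$ of $y$. The guarantee of $A$ and Lemma 5(b) therefore give $\mathbb E(1+\lambda)^{\xi_y}\le1$. By the inequality of arithmetic and geometric means,

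$$\mathbb E\,(1+\lambda)^{\frac1V\sum_{y\in Y}\xi_y}\le\frac1V\Bigl(V-|Y|+\sum_{y\in Y}\mathbb E(1+\lambda)^{\xi_y}\Bigr)\le1.$$

No independence between different $y$ is needed here.

It follows that $(1+\lambda)^{\mathrm{score}(u^*)/V}$ is a nonnegative supermartingale starting at 1. By the maximal inequality, it ever reaches 4 with probability at most $1/4$. So $u^*$ is removed with probability at most $1/4$.

*There are few rounds.* Condition on any history after which another round is performed. By Lemma 4, with probability at least $1-2^{-M}$ every $y$ has a representative. In that event the expected number of additions is $L$, whichever answer $A$ gives. The expected number of subtractions is always at most $L/(1+\lambda)$. For large $n$, the sum of all scores thus increases in expectation by at least

$$L\Bigl(1-2^{-M}-\frac1{1+\lambda}\Bigr)\ge\kappa L,\qquad\text{where }\kappa=\frac\lambda{2(1+\lambda)}.$$

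No score ever exceeds $(h+1)V$, since a score rises by at most $V$ in a round and is frozen when its head is removed. Hence, for every $t$,

$$\kappa L\sum_{i\le t}\Pr[\text{round }i\text{ is performed}]\le(h+1)Vq^m.$$

The expected number of rounds is therefore $O(Vq^m/L)$.

*Running time.* We suppress factors $|G|^{O(1)}2^{O(k)}$, which also bound the size of $G_\pi$. Given the history, a round takes expected time $O(T(n)+VL)=O(VL)$. The whole loop takes expected time $O(V^2q^m)$, and the final search takes time $O(2^{-M}q^n)$. By (7), both are $O(q^{(1-\epsilon_0)n})$ for a constant $\epsilon_0>0$.

On every input, stop the procedure at four times this bound on its expected time, or as soon as $A$ returns something that is not an answer. On a uniquely satisfiable input, this loses at most another $1/4$ in success probability. □

It remains to pay for the preprocessing. We do so by sharing it among many subproblems.

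*Proof of Theorem 3* Choose a constant $C\ge1$ such that the preprocessing in Lemma 6 takes time $O(q^{Cn/2})$. Given an instance $G$ with $n'$ variables over $\Sigma$, put $n=\lfloor n'/C\rfloor$ and preprocess once. Then run the procedure on the restriction of $G$ by each assignment to the last $n'-n$ variables.

If $G$ is uniquely satisfiable, so is one of these restrictions, and we find the solution with probability at least $1/2$. Including preprocessing, the time is

$$q^{(1-\epsilon_1)n'}|G|^{O(1)}2^{O(k)},\qquad\epsilon_1=\min\{1/2,\epsilon_0/C\}.\tag{9}$$

Now let $F\in\mathcal C$ be a Boolean instance on $N$ variables. Apply Lemma 3(a) if $F$ is a CNF. Then apply Lemma 3(b) independently $N^{O(1/\zeta)}$ times to each resulting instance. We obtain $|F|^{O(1/\zeta)}$ instances whose solutions all solve $F$. If $F$ is satisfiable, then with probability at least $1/2$ one of them is uniquely satisfiable.

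Convert these instances to the alphabet $\Sigma$ by a block substitution. Encode each block of $\lfloor g\log q\rfloor$ bits injectively by $g$ symbols, and forbid the unused codewords. For a large enough constant $g$ and all large $N$, the new number $n'$ of variables satisfies $q^{(1-\epsilon_1)n'}\le2^{(1-\epsilon_1/2)N}$. The new instances have size $|F|^{O(1)}2^{O(\zeta N)}$ and, in the CNF case, width $O(\zeta N)$.

By (9), we can process all of them in time

$$2^{(1-\epsilon_1/2)N+O(\zeta N)}\,|F|^{O(1/\zeta)}.$$

The constant in $O(\zeta N)$ does not depend on $\zeta$. Choose $\zeta$ so that this term is at most $\epsilon_1N/4$. We find a solution of a satisfiable $F$ with probability at least $1/4$, and never accept an unsatisfiable one. A constant number of repetitions gives an improved algorithm. □

## 5 Thresholds for local distances and decoding

Throughout this section, $\mathcal C$ is the class of all CNFs or the class of all circuits. We first obtain the lower bound that matches Theorem 1.

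**Corollary 1** *Assume that $\mathcal C$ has no improved algorithm. Let $d$ be local, $\eta>0$ and $T(n)\ge1$, with $B_n(\ell_{r+\eta},p^{(\eta)})\ge2^{\eta n}T(n)$ for all large $n$. Then no $(r,p)$-approximation algorithm for $\mathcal C$ runs in expected time $T(n)|F|^{O(1)}$, even with preprocessing and even on uniquely satisfiable instances.*

*Proof* Choose $0<\delta\le\eta$ as in Definition 1. Then $(\ell_r)^\delta\ge\ell_{r+\eta}$ and $p^{(\delta)}\le p^{(\eta)}$. So (3) holds for $\ell_r$, and Theorem 3 applies. □

For deterministic algorithms the threshold has a simple form.

**Corollary 2** *Assume that $\mathcal C$ has no improved algorithm. For every local $d$ and every $\eta>0$, there is a $\delta>0$ such that no deterministic algorithm running in time $2^{\delta n}|F|^{O(1)}$ achieves distance $\rho_n-\eta$ on all uniquely satisfiable instances in $\mathcal C$.*

*Proof* We may take $\eta$ rational. The number $\rho_n$ is computable in time $2^{O(n)}$, so $\ell=\mathbf 1[d>\rho_n-\eta]$ is a loss. Choose $0<\delta<1/4$ such that changing $2\delta n$ positions changes $d$ by at most $\eta/2$.

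For each answer $a$ there is an $x$ with $d(a,x)\ge\rho_n$. Every $x'$ within Hamming distance $\delta n$ of this $x$ has $\ell^\delta(a,x')=1$. Since $H(\delta)>2\delta$, for large $n$ we get

$$B_n(\ell^\delta,0)\ge\binom n{\lfloor\delta n\rfloor}\ge2^{2\delta n}.$$

Apply Theorem 3 with $p=0$ and $T(n)=2^{\delta n}$. □

We return to the Boolean task of getting $\alpha n$ bits right. Testing solves it with certainty in time $2^{H(\alpha)n}|F|^{O(1)}$. Guessing solves it immediately, with failure probability at most $2^{(H(\alpha)-1)n}$.

**Corollary 3** *Fix a rational $0<\alpha\le1/2$. The following are equivalent.*

*(a) The class $\mathcal C$ has an improved algorithm.*

*(b) For some $\tau<H(\alpha)$, an algorithm with expected time $2^{\tau n}|F|^{O(1)}$, given a satisfiable Boolean $F\in\mathcal C$, outputs an $n$-bit string agreeing with a solution in at least $\alpha n$ positions, except with probability at most $2^{(\tau-1)n}$.*

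*(c) The same holds for uniquely satisfiable instances.*

*Proof* Clearly (b) implies (c). Assume (c). By increasing $\tau$, take it positive and rational. Use normalized Hamming distance with $r=1-\alpha$, $p=2^{\lceil\tau n\rceil-n}$ and $T(n)=2^{\tau n}$. Choose a rational $0<\eta<\alpha$ with $H(\alpha-\eta)>\tau+\eta$.

Every answer is at distance more than $r+\eta$ from at least $2^{(H(\alpha-\eta)-o(1))n}$ strings. Dropping the maximum with zero in (1), and using $p^{(\eta)}\le2p$, gives

$$B_n(\ell_{r+\eta},p^{(\eta)})\ge2^{(H(\alpha-\eta)-o(1))n}-4\cdot2^{\tau n}\ge2^{\eta n}T(n)$$

for large $n$. Corollary 1 now gives (a).

Assume (a), with constant $0<\epsilon<1$. We search for a solution with fewer than $\alpha n$ ones, and answer $1^n$ if none is found. If $F$ is a CNF, first apply Lemma 3(a).

Cut the variables into $J=\lceil n/g\rceil$ blocks of lengths $g_i\le g$. Enumerate the at most $(g+1)^J$ lists of block weights $j_i$ with $\sum_i j_i<\alpha n$. For each list, use a block substitution that encodes the strings of weight $j_i$ in block $i$ by at most $g_iH(j_i/g_i)+1$ bits. As $H$ is concave, and increasing on $[0,1/2]$, at most $H(\alpha)n+J$ variables remain.

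Solve all these instances with the improved algorithm. Use self-reduction to find solutions, and repetition to make the total error at most $2^{-n}$. The time is

$$(g+1)^J\,2^{(1-\epsilon)(H(\alpha)n+J)+O(g\zeta n)}\,|F|^{O(1/\zeta)}.$$

Taking $g$ large and then $\zeta$ small gives (b) with some $0<\tau<H(\alpha)$. □

**Corollary 4** *Fix $q\ge2$, and consider exact or relaxed IBM Model 3 decoding on $q$-choice instances with English sentences of length $n$.*

*(a) Unless NP ⊆ P/poly, no randomized polynomial-time decoder achieves expected distance $v_n-\eta$ from an optimal sentence, for any polynomial-time computable local distance and any constant $\eta>0$.*

*(b) Unless CNFs have an improved algorithm, the lower bounds of Corollaries 1 and 2 hold for decoding. Moreover, already for $q=2$, no deterministic decoder always gets $\alpha n$ words right in time $2^{\tau n}$ times a polynomial in the input size, for any rational $0<\alpha\le1/2$ and any $\tau<H(\alpha)$.*

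*Proof* Lemma 1 maps a uniquely satisfiable CNF to an instance of polynomial size whose only optimal sentence is its solution. It preserves $n$ and the distances. Apply Theorem 2 and Corollaries 1–3. □

The distances $v_n$ and $\rho_n$ are attained without testing any candidate, so they are the thresholds for $q$-choice decoding as well. We do not claim the rest of Theorem 1 for decoding, since it requires recognizing an optimal solution. Table 1 collects the thresholds.

**Table 1** Best normalized distance in polynomial time, up to an arbitrarily small constant, for CNFs over $q$ symbols and for $q$-choice decoding. The upper bounds in the first row allow preprocessing or advice.

| Distance | Randomized, in expectation | Deterministic |
|---|---|---|
| Any local distance | $v_n$ | $\rho_n$ |
| Hamming distance | $1-1/q$ | $1$ |
| Edit distance over $\Sigma$ | $1-1/q$ | $1-1/q$ |
| *Lower bound assumes* | NP ⊄ P/poly; $d$ computable in polynomial time | no improved algorithm for CNFs |

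## 6 Conclusions

For every polynomial-time computable local distance, efficient algorithms for 3SAT and $q$-choice decoding cannot beat guessing by a constant in expectation, unless NP ⊆ P/poly. For CNFs of unbounded width and for circuits, blind algorithms give the entire trade-off, up to arbitrarily small constant slack, exactly when the class has no improved satisfiability algorithm. Under these assumptions, the approximability of a new local metric is a question about the geometry of that metric alone, answered by the linear program (1).

Several questions remain. We do not know whether the polynomial-time case of Corollary 2 follows from P ≠ NP, or how far the slack of $\delta n$ positions in Theorem 3 can be reduced. Our results also do not cover Viterbi alignment or phrase alignment. Solutions to those problems obey counting constraints that an algorithm may be able to exploit, so their thresholds could differ from the blind ones.

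## References

Aggarwal D (2026) Unpredictability in fine-grained complexity: the linear and quasilinear witness hypotheses. arXiv:2612.19657

Alon N, Dietzfelbinger M, Miltersen PB, Petrank E, Tardos G (1999) Linear hash functions. J ACM 46(5):667–683

Brown PF, Della Pietra VJ, Della Pietra SA, Mercer RL (1993) The mathematics of statistical machine translation: parameter estimation. Comput Linguist 19(2):263–311

Calabro C, Impagliazzo R, Kabanets V, Paturi R (2008) The complexity of Unique k-SAT: an isolation lemma for k-CNFs. J Comput Syst Sci 74(3):386–393

Feige U, Langberg M, Nissim K (2000) On the hardness of approximating NP witnesses. In: APPROX 2000, LNCS 1913, pp 120–131

Fleming N, Kolokolova A, Nizamee R (2015) Complexity of alignment and decoding problems: restrictions and approximations. Mach Translat 29:163–187

Guruswami V, Rudra A (2008) Soft decoding, dual BCH codes, and better list-decodable ε-biased codes. In: CCC 2008, pp 163–174

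Hamilton M, Müller M, van Rooij I, Wareham T (2007) Approximating solution structure. In: Dagstuhl Seminar Proceedings 07281

Ilango R, Li J, Williams RR (2023) Indistinguishability obfuscation, range avoidance, and bounded arithmetic. In: STOC 2023

Impagliazzo R, Kabanets V, Kolokolova A, McKenzie P, Romani S (2017) Does looking inside a circuit help? In: MFCS 2017, LIPIcs 83, pp 1:1–1:13

Knight K (1999) Decoding complexity in word-replacement translation models. Comput Linguist 25(4):607–615

Kumar R, Sivakumar D (1999) Proofs, codes, and polynomial-time reducibilities. In: CCC 1999, pp 46–53

Lipton RJ, Young NE (1994) Simple strategies for large zero-sum games with applications to complexity theory. In: STOC 1994, pp 734–740

Papineni K, Roukos S, Ward T, Zhu WJ (2002) BLEU: a method for automatic evaluation of machine translation. In: ACL 2002, pp 311–318

Pătraşcu M, Williams R (2010) On the possibility of faster SAT algorithms. In: SODA 2010, pp 1065–1075

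Schuler R (2005) An algorithm for the satisfiability problem of formulas in conjunctive normal form. J Algorithms 54(1):40–44

Sheldon D, Young NE (2013) Hamming approximation of NP witnesses. Theory Comput 9(22):685–702

Talagrand M (1995) Concentration of measure and isoperimetric inequalities in product spaces. Publ Math IHÉS 81:73–205

Udupa R, Maji HK (2006) Computational complexity of statistical machine translation. In: EACL 2006, pp 25–32

Valiant LG, Vazirani VV (1986) NP is as easy as detecting unique solutions. Theor Comput Sci 47:85–93

Zabokritskiy AL (2026) Hamming approximation for strict 3-SAT with vanishing advantage. arXiv:2612.34664
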